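# Portfolio Competition without Probabilities: The Minimax Rule for Exchangeable Returns and Rates for Markov Regimes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An investor divides his wealth among $m\ge 2$ assets, without short positions, having seen $n$ vectors of nonnegative gross returns. He faces a rival who knows the law of returns but does not react to that record. The rival's payoff is the expected ratio of his next return to the investor's. When returns are exchangeable, the investor can hold this payoff to $(n+m)/(n+1)$, and he can guarantee nothing lower. Exactly one rule does so. It is Cover's universal portfolio, which is also what Flåm's replicator rule becomes, for suitable steps, when the proceeds of different assets are kept in separate accounts. When returns are driven by an observed stationary Markov chain with $k$ regimes, a modified rule holds every rival who conditions on the current regime to $1+O(km\log n/n)$, without any mixing condition. No rule makes the payoff of the conditionally log-optimal rival tend to 1 in all stationary ergodic markets.

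*Keywords*: log-optimal portfolio, universal portfolio, minimax, evolutionary stability, replicator dynamics, Markov chains.

*JEL Classification*: C72, C73, G11.

## 1. INTRODUCTION

Two managers trade the same $m$ assets. One knows the probability law of returns. The other has only a record of $n$ past periods, and no inclination to estimate anything from it. Clients compare the two by the ratio of their next returns. *How large an edge must the ignorant manager concede, and how should he invest so as to concede no more?*

The question grows out of Flåm [7]. He observed that log-optimal portfolios are the symmetric equilibria of a game whose payoff is the expected ratio of returns; see also [2], [12]. Such a portfolio holds every rival to payoff 1. He also proposed a replicator rule for approaching equilibrium without statistics. The present paper studies that game at finite dates, with one player ignorant of the law. Returns are nonnegative, short positions are excluded, and no moments are required. There are three main results.

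- For exchangeable returns, and a rival who chooses without seeing the record, the minimax payoff is exactly $(n+m)/(n+1)$. The only rule that attains it is Cover's universal portfolio [5] with uniform weights (Theorem 3.1). Those weights are thus forced by the game.
- For stationary Markov markets with $k$ observed regimes, every rival who conditions on the current regime can be held to $1+O(km\log n/n)$, however slowly the chain mixes (Theorem 4.1). This order is optimal when $k=m\ge3$ and $n$ exceeds a constant times $m^3$.
- For every sequence of rules there is a stationary ergodic market in which the payoff of the conditionally log-optimal rival does not tend to 1 (Theorem 4.2). By contrast, a single strategy attains the optimal growth rate in all such markets [1].

Earlier guarantees mostly concern logarithms of wealth. Flåm's update, under the name Soft-Bayes, has cumulative regret of order $\sqrt{mn\log m}$ [15]. Cover's portfolio has regret of order $m\log n$ [5], [6], and the exact minimax strategy for that criterion is a different one [14]. For a single date, Compton et al. [4] obtain logarithmic risk of order $m/n$ for well-specified mixtures, with extra logarithmic factors under misspecification. Bounds on the expected logarithm of a ratio follow from bounds on the expected ratio, but not conversely.

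When just one asset pays in each period, the upper bound in Theorem 3.1 is a classical calculation for Laplace's rule of succession; see [11], [13]. For Markov chains, Han, Jana and Wu [9] found the optimal logarithmic prediction risk without mixing conditions, and asked for such bounds under other divergences. Theorem 4.1 supplies one for $\chi^2$.

Section 2 links Flåm's rule to Cover's. Section 3 solves the game for exchangeable returns, and Section 4 treats serial dependence.

## 2. THE SETTING AND A RULE WITH SEPARATE ACCOUNTS

Let $A$ be a set of $m\ge2$ assets. A *portfolio* is a point in the simplex
$$\mathbb P:=\Big\{p\in\mathbb R^A_+:\sum_{a}p^a=1\Big\},$$
whose vertices are the unit vectors $e_a$. Period $(t,t+1]$ delivers a vector $X_{t+1}\in\mathbb R_+^A\setminus\{0\}$ of gross returns, and wealth held in portfolio $p$ is multiplied by $\langle p,X_{t+1}\rangle$. A market in which every $X_t$ is a unit vector is called a *horse race*. Logarithms are natural, $0/0:=0$, and $r/0:=+\infty$ for $r>0$.

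A portfolio $\bar p$ is log-optimal for a return vector $X$ iff $\langle\bar p,X\rangle>0$ a.s. and
$$E\big[\langle q,X\rangle/\langle\bar p,X\rangle\big]\le1\quad\text{for all }q\in\mathbb P.\tag{1}$$
Motivated by (1), Flåm [7] proposed the process
$$p^a_{t+1}=p^a_t+s_tp^a_t\big[X^a_{t+1}/\langle p_t,X_{t+1}\rangle-1\big],\tag{2}$$
with step sizes $s_t\in(0,1)$ fixed in advance.

This update can be carried out by bookkeeping alone. Suppose an account has just been invested according to the mix $p$. Put the proceeds from each asset $a$ into a new account, to be invested according to
$$(1-s_t)p+s_te_a.\tag{3}$$
The new account receives the share $p^aX^a_{t+1}/\langle p,X_{t+1}\rangle$ of the money. So *pooling* the new accounts into one gives exactly (2). *What happens if they are left apart?*

To answer, let $\nu$ be the uniform distribution on $\mathbb P$. For a finite list $M=(x_i)$ of return vectors define
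$$F_M(p):=\prod_i\langle p,x_i\rangle,\qquad W(M):=\int F_M\,d\nu>0,\qquad u(M):=\frac1{W(M)}\int p\,F_M(p)\,d\nu(p).$$
Here $u(M)$ is Cover's portfolio. Its components are positive, and it ignores the order of $M$. Write $M+x$ and $M-x$ for the list with one copy of $x$ added or removed. Then
$$\langle u(M),x\rangle=W(M+x)/W(M).\tag{4}$$

**Proposition 2.1.** (Separate accounts) *Start with one account, having balance 1 and the uniform mix. In every period split each account by (3), with $s_t=1/(t+m+1)$, and never pool. At time $t$ total wealth is then $W(X_1,\dots,X_t)$, and the overall portfolio is $u(X_1,\dots,X_t)$.*

**Proof.** An account at time $t$ is labelled by the assets $a_1,\dots,a_t$ through which its money has passed. Let $c_a$ count the occurrences of $a$, and put
$$I(c):=\int\prod_a(p^a)^{c_a}\,d\nu=\frac{(m-1)!\prod_ac_a!}{(t+m-1)!}.$$
By induction, the account puts the share $(c_a+1)/(t+m)=I(c+e_a)/I(c)$ into asset $a$, and its balance is $I(c)\prod_iX_i^{a_i}$. Summing over labels gives total wealth $\int F\,d\nu$ and total holding $\int p^aF\,d\nu$ in asset $a$, where $F(p)=\prod_{i\le t}\langle p,X_i\rangle$. $\square$

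The expansion over strings of assets is due to Cover and Ordentlich [6]. Xue and Leibler [18] study a similar reinforcement within biological lineages. Accounts with equal mixes may be merged, leaving at most $\binom{t+m-1}{m-1}$ of them. For many assets, $u$ can be approximated in randomized polynomial time [10].

## 3. MINIMAX AND EVOLUTIONARY STABLE RULES

Fix a date $n\ge0$. A *rule* $\rho$ assigns a portfolio, measurably, to each record $(x_1,\dots,x_n)$. It may depend on the order of the record, and on a random device independent of the market. A rival holding $q\in\mathbb P$ receives
$$\pi(q,\rho):=E\,\frac{\langle q,X_{n+1}\rangle}{\langle\rho(X_1,\dots,X_n),X_{n+1}\rangle}.\tag{5}$$
Let $V(\rho)$ be the supremum of (5) over all $q$ and all exchangeable laws of $(X_1,\dots,X_{n+1})$. These laws include every independent, identically distributed (i.i.d.) market, and also every fixed list of returns presented in random order.

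Sampling errors are typically of order $n^{-1/2}$, and the payoff to a single asset responds to them at first order. For the rule $u$, the next identity shows how they cancel. Let $W_a(M)$ be the average of $F_M$ over the facet $\{p\in\mathbb P:p^a=0\}$.

**Proposition 3.1.** (Leaving one period out) *For every list $M=(x_i)$, of length $|M|$, and every asset $a$,*
$$\sum_i\frac{x_i^a}{\langle u(M-x_i),x_i\rangle}=|M|+(m-1)\Big[1-\frac{W_a(M)}{W(M)}\Big].\tag{6}$$
*In particular, the sum is at most $|M|+m-1$, with equality when $M$ contains $e_a$.*

**Proof.** Write $p=(1-r)y+re_a$, with $y$ in the facet and $r\in[0,1]$. Under $\nu$ the point $y$ is uniform on the facet, and $r$ is independent of it with density $(m-1)(1-r)^{m-2}$. Since $(1-r)\,\partial p/\partial r=e_a-p$,
$$\frac{\partial}{\partial r}\big[(1-r)^{m-1}F_M(p)\big]=(1-r)^{m-2}\Big[\sum_ix_i^aF_{M-x_i}(p)-(|M|+m-1)F_M(p)\Big].$$
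Multiply by $m-1$ and integrate over $r$ and $y$ to get
$$-(m-1)W_a(M)=\sum_ix_i^aW(M-x_i)-(|M|+m-1)W(M).$$
Now divide by $W(M)$ and use (4). If $M$ contains $e_a$, then $F_M$ vanishes on the facet. $\square$

This computation is an infinitesimal form of Blum and Kalai's device of shrinking the simplex towards a competitor [3]. Averaging over the omitted observation, as done next, is standard; see [8].

**Theorem 3.1.** (The value and the unique minimax rule) *For every $n\ge0$ and every rule $\rho$,*
$$V(\rho)\ \ge\ V(u)=\frac{n+m}{n+1}.$$
*Equality holds iff $\rho(x_1,\dots,x_n)=u(x_1,\dots,x_n)$, with probability one, for every record.*

**Proof.** Apply (6) to $M=(X_1,\dots,X_{n+1})$, multiply by $q^a$, and sum over $a$:
$$\sum_{i=1}^{n+1}\frac{\langle q,X_i\rangle}{\langle u(M-X_i),X_i\rangle}\le n+m.\tag{7}$$
Under exchangeability each term has expectation $\pi(q,u)$. Equality obtains if $q=e_a$ and the market is a random ordering of a list containing $e_a$. This determines $V(u)$.

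It remains to show that $V(\rho)\le V(u)$ forces $\rho=u$. For a list $M$ of length $n$, let $\rho(M)$ be the random portfolio chosen when $M$ is presented in uniformly random order. Each order has positive probability, so it suffices to prove $\rho(M)=u(M)$ a.s. We use induction on the number of entries of $M$ that are not unit vectors.

Fix $a$. Let the market be a uniformly random ordering of $M':=M+e_a$, and let the rival hold $e_a$. The bound on $V(\rho)$ and the equality case of (6) give
$$\sum_{x\in M'}E\,\frac{x^a}{\langle\rho(M'-x),x\rangle}\ \le\ n+m\ =\ \sum_{x\in M'}\frac{x^a}{\langle u(M'-x),x\rangle},\tag{8}$$
entries being counted with multiplicity. Compare the two sides term by term.

- If $x=e_b$ with $b\ne a$, both terms vanish.
- If $x$ is not a unit vector, then $M'-x$ has fewer such entries than $M$. The two terms agree by the induction hypothesis. At the start of the induction there are no such terms.
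- If $x=e_a$, then $M'-x=M$. There is at least one such term.

Thus (8) reduces to $E[1/\rho^a(M)]\le1/u^a(M)$. This holds for every $a$, whence
$$E\sum_a\frac{(u^a(M)-\rho^a(M))^2}{\rho^a(M)}=\sum_au^a(M)^2\,E\frac1{\rho^a(M)}-1\le0.$$
So $\rho(M)=u(M)$ a.s. $\square$

Since (7) holds for each list, the guarantee survives even if the rival chooses $q$ knowing all $n+1$ returns, though not their order. By Jensen's inequality, his advantage in expected logarithmic growth is at most $\log\frac{n+m}{n+1}$.

The theorem also puts a price on knowledge of the law. Let incumbents follow $\rho$. An informed mutant owns the share $\alpha\in(0,1)$ of all wealth, holds $q$, and pays the fraction $f\in[0,1)$ of his proceeds to an outside adviser. With $R$ denoting the ratio in (5), his share after the period is
$$\frac{\alpha(1-f)R}{1-\alpha+\alpha(1-f)R},\tag{9}$$
read as 1 if $R=\infty$. Call $\rho$ *stable at fee $f$* if (9) has expectation at most $\alpha$, for all $\alpha$, all $q$ and all exchangeable laws.

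**Proposition 3.2.** (Evolutionary stability) *No rule is stable at a fee below $(m-1)/(n+m)$. At that fee, $u$ is stable and no other rule is.*

**Proof.** Expression (9) is increasing and concave in $R$. So $(1-f)V(\rho)\le1$ implies stability. For the converse, divide (9) by $\alpha$, let $\alpha\downarrow0$, and use Fatou's lemma. Now apply Theorem 3.1. $\square$

*Would independence lower the price, or make pooling harmless?* Let $V^{iid}(\rho)$ be the supremum of (5) over all $q$ and all i.i.d. markets. Part (i) below is essentially known from $\chi^2$ estimation [11].

**Proposition 3.3.** (Independent returns) *Fix $m$ and let $n\to\infty$.*

(i) $\inf_\rho V^{iid}(\rho)=1+(m-1+o(1))/n$.

(ii) *If $\rho_n$ is the portfolio $p_n$ generated by (2), from a fixed $p_0$ and with $\sum_ts_t^2<\infty$, then $\sqrt n\,\big(V^{iid}(\rho_n)-1\big)\to\infty$.*

**Proof.** (i) Theorem 3.1 gives the upper bound. For the lower one, draw $q$ from $\nu$ and run a horse race with winning probabilities $q$. The rival holding $q$ receives $E\sum_a(q^a)^2/\rho^a$. Given that $a$ has won $c_a$ times, $(q^a)^2$ has mean $(c_a+1)(c_a+2)/[(n+m)(n+m+1)]$. By Cauchy–Schwarz, the average payoff is at least
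$$\frac{E\big(\sum_a\sqrt{(c_a+1)(c_a+2)}\big)^2}{(n+m)(n+m+1)}\ \ge\ \frac{(n+3m/2-o(1))^2}{(n+m)(n+m+1)}=1+\frac{m-1+o(1)}n.$$
Here we used Jensen's inequality and the fact that each $c_a\to\infty$ in probability.

(ii) Square summability gives $\sigma_n:=1+\sum_{t<n}s_t=o(\sqrt n)$. Pick $a$ with $p_0^a\le1/2$. Let that asset always return $1+\delta$, where $\delta:=1/(4\sigma_n)$, and let all others return 1. Then $p^a_{t+1}\le p_t^ae^{\delta s_t}$, so $p_n^a\le e^{1/4}/2<2/3$. Hence
$$\pi(e_a,\rho_n)-1=\frac{\delta(1-p_n^a)}{1+\delta p^a_n}\ge\frac1{14\sigma_n}.\qquad\square$$

## 4. CONVERGENCE UNDER DEPENDENCE

When returns are serially dependent, an informed rival conditions on the state of the market. Let $Z_t$ be an observed *regime*, taking values in a finite or countable set. Call the market *stationary Markov* if $(Z_t,X_t)$ is stationary and the law of $(Z_{t+1},X_{t+1})$, given everything up to time $t$, depends only on $Z_t$. Put $\lambda_z:=\Pr(Z_t=z)$. The record now consists of $Z_0,\dots,Z_n$ and $X_1,\dots,X_n$. For the analysis, extend the process to negative dates.

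It is natural to apply $u$ to the returns that followed earlier visits to the current regime. But those form a biased sample, since returns that herald a long absence from the regime are under-represented in the record. A rare return can dominate an expected ratio, so the bias cannot be ignored. The following rule thins the sample in a controlled way, and adds dummy observations to insure against what was left out.

Fix $n\ge3$ and put $\ell:=n/(4\log n)\le n/4$. Let $n=t_0>t_1>t_2>\cdots$ be the dates up to $n$ at which the regime equals $Z_n$. *Precedent* $j\ge1$ has *outcome* $Y_j:=X_{t_j+1}$ and *lag* $\tau_j:=t_{j-1}-t_j$.

1. Inspect precedents $j=1,2,\dots$ in turn. Accept $j$ if $\tau_j<\ell U_j$, where the $U_j$ are independent and uniform on $[0,1]$. Otherwise reject it.
2. Stop at the first rejection if its lag exceeds $n/4$. Otherwise stop at the second rejection.
3. If meanwhile the lags in one unbroken run of acceptances add up to more than $n/4$, give up and hold the uniform portfolio.
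4. Otherwise let $N$ be the number of acceptances. Let $v_i$ be the portfolio $u$ of the list made of 60 copies of each unit vector and the first $i$ accepted outcomes. Hold $\bar v_N$, where
$$\bar v_j:=\frac1{\omega_j}\sum_{i=0}^j(i+1)v_i,\qquad \omega_j:=\frac{(j+1)(j+2)}2.$$

Each inspection starts at most $3n/4$ periods back, and needs to look at most $n/4$ periods further. So the rule consults only the record. It needs no knowledge of the chain, not even the number of regimes.

**Theorem 4.1.** (Conditional equilibrium without mixing conditions) *Let $n\ge3$, and let $p_n$ be the portfolio just described. In every stationary Markov market, and for every assignment $z\mapsto q(z)\in\mathbb P$,*
$$E\,\frac{\langle q(Z_n),X_{n+1}\rangle}{\langle p_n,X_{n+1}\rangle}\le1+2000\,m\sum_z\min\Big\{\lambda_z,\frac{\log n}n\Big\}.\tag{10}$$
*The right side tends to 1. With $k$ regimes it is at most $1+2000\,km\log n/n$.*

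**Proof.** Condition throughout on $Z_n=z$, where $\lambda_z>0$, and put
$$\eta:=\min\{1,\log n/(n\lambda_z)\}\ge1/n.$$
By linearity it suffices to show that each single asset $a$ has conditional payoff at most $1+2000m\eta$.

*Step 1: the law of the sample.* The pairs $(Y_j,\tau_j)$ are i.i.d., each distributed as the first return vector and the length of an excursion from $z$. Indeed, prescribing the first $j$ lags means requiring a visit to $z$ at date $n-\sum_{i\le j}\tau_i$, followed by $j$ excursions of the given lengths. That visit has unconditional probability $\lambda_z$, and the Markov property factorizes the rest. Likewise, $X_{n+1}$ is independent of all these pairs and distributed as $Y_1$.

The number $\lambda_z\Pr(\tau_1>j)$ is the unconditional probability that the latest visit to $z$, up to date $n$, occurred at $n-j$. Summing over $j\ge0$ gives Kac's inequality $E\tau_1\le1/\lambda_z$.

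Given their lags, consecutive precedents are all accepted with probability at most $\exp(-\sum\tau_j/\ell)$. So each of the two possible runs triggers item 3 with probability at most $e^{-n/(4\ell)}=1/n$. Against the uniform portfolio no ratio exceeds $m$. Giving up therefore contributes at most $2m/n\le2m\eta$ to the payoff. As ratios are nonnegative, it is enough to bound by $1+1936m\eta$ the payoff against the ideal rule that sees the infinite past and omits item 3. From now on $N$ refers to that rule.

Let $\varepsilon:=E\min\{1,\tau_1/\ell\}$ be the probability of rejection. Put $\theta:=1-\varepsilon$ and $\varepsilon':=\Pr(\tau_1>n/4)$. Then
$$\min\{1,1/\ell\}\le\varepsilon\le4\eta,\qquad\varepsilon'\le4/(n\lambda_z).$$
Apply (6) to the list defining $v_i$, with one more $e_a$ added. It gives $61/v_i^a\le i+61m$, and so
$$1/v_i^a\le m+i.\tag{11}$$
If $\varepsilon>1/2$, then $\eta>1/8$ and $EN\le2\theta/\varepsilon\le2$. By (11) the payoff is at most $m+2\le1+16m\eta$. So assume $\varepsilon\le1/2$.

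Imagine that inspection continues after the stop. The accepted outcomes form an i.i.d. sequence, with law $P'$ say. That sequence is independent of $N$, because $N$ depends only on which precedents are rejected and on their lags. Moreover,
$$\Pr(N=j)\le\varepsilon'\theta^j+(j+1)\varepsilon^2\theta^j.$$
Since $1/\varepsilon\le\ell\le n/4$, it follows that
$$E\frac1{N+2}\le\varepsilon'\Big(\frac12+\log\frac1\varepsilon\Big)+\varepsilon\le\frac{8\log n}{n\lambda_z}.$$
The left side is also at most 1. Therefore
$$E[1/(N+2)]\le8\eta.\tag{12}$$

*Step 2: returns of the accepted kind.* Put $b_i:=E[1/v_i^a]$, so that $b_0=m$. Let $M$ consist of the $60m$ dummies and $i+1$ independent draws from $P'$. In (6), each dummy $e_a$ contributes $1/u^a(M-e_a)$. This is at least $1/u^a(M)$, since $W(M)^2\le W(M-e_a)W(M+e_a)$ by Cauchy–Schwarz. Taking expectations in (6), we obtain for a fresh draw $Y$ from $P'$
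$$E\frac{Y^a}{\langle v_i,Y\rangle}\le1+\frac{61m-60b_{i+1}}{i+1}.$$
Put $\gamma_j:=(b_0+\dots+b_j)/\omega_j$. Average over $i\le j$ with weights $(i+1)/\omega_j$, and use convexity of the reciprocal:
$$E\frac{Y^a}{\langle\bar v_j,Y\rangle}\le1+\frac{61m(j+1)+60m}{\omega_j}-60\gamma_j\le1+\frac{242m}{j+2}-60\gamma_j.\tag{13}$$

*Step 3: returns of the rejected kind.* The law of $X_{n+1}$ is $\theta P'+\varepsilon P''$ for some law $P''$. Whatever the return, the ratio is at most $1/\bar v_N^a$. Put $h_j:=E[1/\bar v_j^a]$. By (12), (13) and $\theta\ge1/2$, the payoff is at most
$$1+1936m\eta-30E\gamma_N+\varepsilon Eh_N,\tag{14}$$
all terms being finite by (11). It remains to show that $\varepsilon Eh_N\le30E\gamma_N$.

Convexity gives $h_j\le(j+1)\gamma_j$. Let $J:=\lfloor4/\varepsilon\rfloor$, so that $4\le\varepsilon(J+1)\le9/2$. Then
$$\varepsilon h_j\le\tfrac92\gamma_j\quad\text{for }j\le J.\tag{15}$$
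Both $\omega_j\bar v_j^a$ and $\omega_j\gamma_j$ increase with $j$. Hence, on the event $N\ge J$,
$$h_N\le Qh_J\quad\text{and}\quad\gamma_N\ge\gamma_J/Q,\qquad\text{where }Q:=\frac{\omega_N}{\omega_J}\le\Big(1+\frac{\varepsilon(N-J)}4\Big)^2.$$
On that event $N-J$ is at most the number $N'$ of acceptances that occur after the $J$-th one and before two further rejections. The variable $N'$ is independent of the event. It is a sum of two independent geometric variables, with $EN'\le2/\varepsilon$ and $EN'^2\le6/\varepsilon^2$. Thus $E[Q\mid N\ge J]\le19/8$. By (15) and Jensen's inequality,
$$\varepsilon E[h_N\mid N\ge J]\le\tfrac{19}8\cdot\tfrac92\,\gamma_J\le\big(\tfrac{19}8\big)^2\cdot\tfrac92\,E[\gamma_N\mid N\ge J]\le26\,E[\gamma_N\mid N\ge J].$$
Together with (15) for $N<J$, this gives $\varepsilon Eh_N\le26E\gamma_N$. So (14) is at most $1+1936m\eta$.

Multiply the conditional bound by $\lambda_z$ and sum over $z$ to obtain (10). Its right side tends to 1 by dominated convergence. $\square$

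By convexity, (10) still holds if $p_n$ is replaced by its average over the $U_j$. Randomization is therefore dispensable.

*Is the logarithm in (10) needed?* Take a horse race whose regime is the latest winner, and let $q(z)$ be the transition law from $z$. The payoff in (10) is then 1 plus the expected $\chi^2$ divergence
$$\sum_a\big(q^a(Z_n)-p_n^a\big)^2/p_n^a,$$
which dominates relative entropy. Theorem 1 of [9] provides a universal $C\geq 1$ with the following property. If $3\le m\le\sqrt n/C$, every predictor based on $n$ observations incurs expected relative entropy at least $\frac{m^2}{Cn}\log\frac n{m^2}$ for some stationary chain on $m$ states. So for $k=m\ge3$ and $n\ge C^2m^3$ the order in Theorem 4.1 is optimal. In that range the minimax $\chi^2$ prediction risk of stationary Markov chains is of order $m^2\log n/n$.

Finally, drop the regimes and assume only stationarity and ergodicity. Let the rival hold a portfolio $\bar p_n$ that is log-optimal given $X_1,\dots,X_n$. Equilibrium then fails in the mean. A related obstruction, to almost sure prediction, is due to Ryabko [16].

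**Theorem 4.2.** (Ergodicity does not suffice) *For every sequence of rules $\rho_n$ there is a stationary ergodic horse race in which*
$$\limsup_{n\to\infty}\,E\,\frac{\langle\bar p_n,X_{n+1}\rangle}{\langle\rho_n(X_1,\dots,X_n),X_{n+1}\rangle}>1.$$

**Proof.** Replacing a randomized portfolio by its mean does not increase the payoff, so let the rules be deterministic. Let only two assets, labelled 0 and 1, ever win. If the sequence of winners has law $\mu$, then $\bar p_n=\mu(\cdot\mid w)$ after the word $w$, and the payoff is
$$K_n(\mu):=\sum_{w\in\{0,1\}^n}\sum_a\frac{\mu(wa)^2}{\mu(w)\rho_n^a(w)}\ \ge\ 1+\sum_w\mu(w)\sum_a\big(\mu(a\mid w)-\rho_n^a(w)\big)^2.\tag{16}$$
Suppose, for a contradiction, that $K_n(\mu)\to1$ for every stationary ergodic $\mu$.

Ornstein's distance $\bar d$ between two stationary laws is the least probability of disagreement at a given date, over all stationary couplings. This metric is complete, convergence in it implies convergence of all word probabilities, and $\bar d$-limits of ergodic laws are ergodic [17, Section I.9].

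Call a law *periodic* if it describes a periodic sequence started at a uniformly random phase. The $\bar d$-closure $\mathcal C$ of the periodic laws is a complete space of ergodic laws. Each $K_n$ is lower semicontinuous, so the sets
$$\mathcal U_j:=\{\mu\in\mathcal C:K_n(\mu)>3/2\text{ for some }n\ge j\}$$
are open in $\mathcal C$. If they are dense, Baire's theorem gives a law that lies in all of them, which is the desired contradiction.

To prove density, fix a periodic sequence $y$ with period $L$, and fix $\delta\in(0,1/2)$. Let $\mu_\delta$ be the law obtained by starting $y$ at a random phase and flipping each symbol independently with probability $\delta$. It is ergodic, being a factor of the product of an ergodic process and an i.i.d. one. Both its conditional winning probabilities are at least $\delta$. Put
$$H(\mu):=\sum_{w\in\{0,1\}^n}\ \sum_{a\in\{0,1\}}\mu(wa)\min\{1/\rho_n^a(w),\,2/\delta\}.$$
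Since $K_n(\mu_\delta)\to1$, (16) and bounded convergence yield $H(\mu_\delta)\to2$.

Now freeze the noise. Let $L'$ be the least multiple of $L$ exceeding $n$. Draw independent flips $\xi$ for $L'$ consecutive dates, repeat them periodically, and apply them to $y$. Call the resulting periodic law $\mu_\xi$. Averaged over $\xi$, it agrees with $\mu_\delta$ on words of length $n+1$. Therefore $EH(\mu_\xi)\to2$.

With probability tending to 1, at most a fraction $2\delta$ of the symbols are flipped. Then $\mu_\xi$ is within distance $2\delta$ of the law of $y$.

Also with probability tending to 1, the $L'$ phases produce distinct words of length $n$. Indeed, comparing two phases means comparing $n$ pairs of residues modulo $L'$, and each residue occurs in at most two pairs. One can therefore select at least $n/3$ disjoint pairs, so the words agree with probability at most $(1-\delta)^{n/3}$. There are at most $(n+L)^2$ pairs of phases.

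When the words are distinct, the record determines the next winner under $\mu_\xi$, and so $K_n(\mu_\xi)\ge H(\mu_\xi)$. As $H\le2/\delta$, for all large $n$ some $\xi$ has both properties and satisfies $H(\mu_\xi)>3/2$. Hence every $\mathcal U_j$ is dense. $\square$

## 5. CONCLUDING REMARKS

Flåm linked a rule of thumb to an equilibrium. For exchangeable returns the link can be made exact at every date. His reinvestment step, with steps $1/(t+m+1)$ and separate accounts, gives the unique minimax rule of his game. Knowledge of the law is then worth the fraction $(m-1)/(n+m)$ of next period's wealth in the worst case. Observed stationary Markov regimes cost at most a logarithmic factor per regime, whereas ergodicity alone does not ensure convergence.

Some limits should be noted. The positive results average over the record, and they do not cover a rival who inspects it in order to exploit the investor's sampling error. Exactness and uniqueness refer to the exchangeable class; for i.i.d. returns the value is identified only to first order. The Markov rule is more elaborate than a rule of thumb, its constants are crude, and its proof needs a stationary start.
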